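# Chaos of cyclic coordinate descent in hydrothermal problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayón, Grau, Ruiz and Suárez proposed solving hydrothermal problems one hydro-plant at a time, and stated that a subsequence of the iterates converges to a fixed point. We show that this fails in their own variable-head model. For an open set of two-plant cascades with small losses and a nearly linear fuel cost, the algorithm has periodic orbits of every period and positive topological entropy. From an open set of starting points, no subsequence converges to a fixed point. We then prove the convergence statement for uncoupled plants with strongly concave generation functions, when the one-plant minimizers exist and are unique. A second example shows that the concavity hypothesis cannot be omitted.

**Keywords** Hydrothermal coordination · Coordinate descent · Hydraulic coupling · Periodic orbits · Topological entropy

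## 1 Introduction

This paper examines how far the convergence theory of cyclic coordinate descent extends to hydrothermal systems. The algorithm was studied under constraints on the rates in [2], and under limits on the generated power in [1]. Theorem 3 of [1] states that the iterates have a subsequence converging in $C^1$, and that every such limit is a fixed point.

Several failures of coordinate descent are known. Powell [3] obtained cycling with three variables. Bolte and Pauwels [4] obtained nonconvergent iterates for a smooth convex function of two variables. In both cases the cost decreases, which excludes chaos of the kind found below. With two blocks, a smooth cost and a product of closed convex sets in finite dimension, every cluster point is stationary [5].

Coupled constraints lead to generalized games. For potential games with shared constraints, regularized Gauss–Seidel methods have convergence guarantees [6]. With different objectives and unshared constraints, the method can cycle [7, Example 3.4]. Rand [8] showed that the best replies of competing duopolists can be chaotic. To our knowledge, no such behaviour has been established for the algorithm of [1], in which all plants minimize the same cost.

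Our main result, Theorem 1, establishes chaos in the polynomial plant model of [1, Section 6]. Two plants in cascade suffice, each subproblem has a unique solution, and the behaviour persists under small changes of the data. The downstream reservoir may be arbitrarily large, so the hydraulic coupling may be arbitrarily weak. The construction requires a suitable demand curve, small losses, small cost curvature, and an upstream plant with nearly constant head and little water to release. The underlying idea is that period three implies chaos [9]. For its use in perturbations of interval maps, see [10].

Two steps of [1, Proposition 4] fail. The cost need not decrease, because updating one plant can violate the power limit of another. Also, the bound on second derivatives omits the second derivatives of the other plants from the Euler equation. Theorem 2 recovers the conclusion for uncoupled, strongly concave plants with well-defined minimizing maps. Theorem 3 shows that removing the coupling alone is not enough: a descending sequence can converge uniformly to a nonstationary schedule that costs more than its starting point.

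## 2 Statement of the problem

Let $z_i(t)$ be the volume discharged by plant $i$ up to time $t$. The problem is to minimize

$$J(\mathbf z)=\int_0^T L\,dt,\qquad L=\Psi\Big(P_d(t)-\sum_{i=1}^m H_i(t,\mathbf z,\dot z_i)\Big),$$

over the set

$$\Theta=\{\mathbf z\in C^1[0,T]^m:\ \mathbf z(0)=\mathbf 0,\ \mathbf z(T)=\mathbf b,\ H_{i\min}\le H_i\le H_{i\max}\},$$

which carries the $C^1$ topology. Here $\Psi$ is the fuel cost, $P_d$ the demand and $H_i$ the effective hydro-power.

The *standing hypotheses* of [1], understood on the operating range, are the following. Admissible rates are bounded, $\Psi$ is strictly increasing and strictly convex, $\partial H_i/\partial\dot z_i>0$, and $L_{\dot z_i}$ is strictly increasing in $\dot z_i$. The Lagrangian is $C^2$ except where a pumped-storage plant stops, and further conditions are imposed there. The plants in our counterexamples do not pump, so these further conditions do not arise.

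**Definition 1** [1, Definition 2] The map $\Phi_i$ replaces the $i$-th component of $\mathbf q$ by the unique minimizer of $J$ among the $C^1$ functions satisfying the boundary conditions and power limits of plant $i$. The other components remain fixed. The algorithm is $\mathbf q_{k+1}=\Phi(\mathbf q_k)$, where $\Phi=\Phi_m\circ\dots\circ\Phi_1$.

In [1, Theorem 3], $\ddot{\mathbf q}_0$ is bounded by a constant which the argument there allows to be enlarged at will. We shall therefore provide smooth starting points.

The model of [1, Section 6], with plant 1 upstream of plant 2, is

$$P_1=\big(A+B(i_1t-z_1)\big)\dot z_1,\qquad P_2=S\dot z_2,\qquad S=S_0+i_2t+z_1-z_2,$$

$$H_j=P_j-\ell_jP_j^2,\qquad 0\le P_j\le\bar p_j,\qquad \Psi(x)=\beta x+\gamma x^2. \tag{1}$$

The $i_j$ are natural inflows and the $\ell_j$ are loss coefficients. The bounds on $P_j$ express the power limits on the increasing branch of $H_j$. We choose units so that $T=5$, $\bar p_2=1$ and the head coefficient of plant 2 is 1. We assume

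$$A,\ \bar p_1,\ i_1,\ i_2>0,\qquad S_0>\sqrt{10}. \tag{2}$$

The last inequality says that the stored energy $S_0^2/2$ exceeds what plant 2 can generate during the horizon. Thus $S$ stays away from zero.

Put $\pi=\Psi'(P_d)$ and $H=H_1+H_2$. Up to a constant,

$$J=\int_0^5(-\pi H+\gamma H^2)\,dt. \tag{3}$$

By the *data* we mean $A,B,S_0,\bar p_1,\gamma$, the $i_j,\ell_j,b_j$, and the price $\pi\in C[0,5]$ with the uniform norm. Any positive price is realized by $\beta=\frac12\min\pi$ and $P_d=(\pi-\beta)/(2\gamma)$. The thermal power is then positive for small $\gamma>0$.

## 3 The minimizing maps of a cascade

Fix a number $\bar u$ larger than all admissible rates, and let

$$W=\{f\in L^\infty:0\le f\le\bar u\},\qquad V=\Big\{v\in W:\int_0^5v=b_1\Big\}.$$

A *best reply* of a plant is an optimal measurable rate, given the rate of the other plant.

**Definition 2** Data satisfying (2) are *ideal* if $B=\gamma=\ell_1=\ell_2=0$, $\pi>0$, and each $b_j$ is positive and smaller than the volume discharged at permanent full power. For plant 2 this is required for every upstream rate $v\in V$.

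The condition on the volumes persists for nearby data, since $V$ is weakly compact. We use the seminorm

$$[f]=\sup_{s\ne t}\frac{|f(t)-f(s)|}{|t-s|+|\pi(t)-\pi(s)|}.$$

**Lemma 1** *Given ideal data, there is $c>0$ such that the following holds for all sufficiently close data with*

$$0<B<c\min(\ell_1,\ell_2),\qquad 0<\gamma<c\min(\ell_1,\ell_2). \tag{4}$$

*Plant 1 has a unique best reply $R_1u$ to each $u\in W$, and plant 2 has a unique best reply $R_2v$ to each $v\in V$. Replies to continuous rates are continuous, and $[R_jf]\le\frac12[f]+M_0$ for a constant $M_0$ depending on the data.*

*Proof* Take $p=P_j\in L^2$, with $0\le p\le\bar p_j$, as the control. The stored energies $w_1=(A+B(i_1t-z_1))^2/(2B)$ and $w_2=S^2/2$ satisfy

$$\dot w_1=i_1\sqrt{2Bw_1}-p,\qquad \dot w_2=(i_2+v)\sqrt{2w_2}-p. \tag{5}$$

By the comparison principle, $w_j(t)$ is a concave, decreasing functional of $p$. Hence the relaxed constraint $z_j(5)\le b_j$ defines a closed convex set of controls.

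Below, $c_0$ and $C$ are positive constants depending only on the ideal data. The integrand of (3) is convex in $H$, with derivative at most $-c_0$. For plant 2, the second variation in a direction $h$ is therefore at least $2c_0\ell_2\|h\|_2^2$.

For plant 1, the cost also depends on $p$ through $H_2$, which is concave and nondecreasing in $z_1$. Differentiating $\dot z_1=p/(A+B(i_1t-z_1))$ twice with respect to $p$ shows that the second variation of $z_1$ is $O(B\|h\|_2^2)$, uniformly in $t$. The second variation of the cost is thus at least $(2c_0\ell_1-CB)\|h\|_2^2$.

For small $c$, both relaxed problems are strongly convex and have unique solutions. The costs decrease strictly with $p$, and full power uses too much water. Hence $z_j(5)=b_j$ at the solution.

The control $p=0$ satisfies the constraint on $w_j(5)$ with uniform slack, so this constraint has a multiplier bounded by $C$. By the first-order condition, $p(t)$ minimizes on $[0,\bar p_j]$ the function

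$$x\mapsto-\pi(t)(x-\ell_jx^2)+\gamma\big(x-\ell_jx^2+H_{3-j}(t)\big)^2+\psi(t)x.$$

Here $\psi$ collects the multiplier term and the dependence through $z_1$. It is $C$-Lipschitz by the linearized state equations. The displayed function has second derivative at least $2c_0\ell_j$, so

$$|p(t)-p(s)|\le\frac C{\ell_j}\Big(|t-s|+|\pi(t)-\pi(s)|+\gamma|H_{3-j}(t)-H_{3-j}(s)|\Big).$$

The heads are uniformly Lipschitz, and that of the replying plant is bounded away from zero. The remaining assertions follow for small $c$. □

We call the data of Lemma 1 *regular*. With a smooth price they satisfy the standing hypotheses, as well as $\partial^2H_j/\partial\dot z_j^2<0$. For regular data, $\Phi$ maps $\Theta$ into itself and acts on rates by $(v,u)\mapsto(R_1u,R_2R_1u)$. Its dynamics is that of

$$F=R_1\circ R_2:V\to V.$$

**Lemma 2** *Let $r_n$ be the best reply to $f_n$ for regular data $D_n$, and let $r_n\rightharpoonup r$ weakly in $L^2$. Suppose that either*

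(a) *$D_n=D$ for all $n$ and $f_n\to f$ uniformly, or*

(b) *$D_n$ tends to ideal data $D$ and $f_n\rightharpoonup f$.*

*Then $r$ is a best reply to $f$ for $D$. In case (b), the costs (3) converge to the cost of the limit.*

*Proof* Volumes converge uniformly, so the powers $P_j$ converge weakly and $r$ is feasible. In case (a), the cost is lower semicontinuous because the integrand is convex in the replying plant's power. In case (b), it converges because the nonlinear terms tend to zero.

Let $p$ be any feasible control for the limit problem. Mixing $p$ with a small proportion of zero power discharges less than $b_j$, and mixing it with full power discharges more. After rescaling to the capacity of $D_n$, these strict inequalities persist for large $n$. The intermediate value theorem gives feasible controls $p_n\to p$ uniformly. Their costs converge to that of $p$, which proves that $r$ is optimal. □

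For $M\ge2M_0$, the set $V_M=\{v\in V:[v]\le M\}$ is convex, compact in the uniform norm, and invariant under $F$. By Lemmas 1 and 2, $R_2$ and $F$ are continuous on it.

## 4 Construction of the cascade

Fix any values satisfying (2). Let $\bar S$ solve

$$\dot{\bar S}=i_2-1/\bar S,\qquad \bar S(1)=S_0+i_2.$$

It is positive on $[0,5]$. Put $r=\bar S^{-2}$. For a small $b>0$, choose

$$b_1=b,\qquad b_2=b+\int_1^5\frac{dt}{\bar S}, \tag{6}$$

so that the terminal condition for plant 2 becomes $S(5)=\bar S(5)$.

**Lemma 3** *Let $B=\gamma=\ell_1=\ell_2=0$, and let $\pi\ge\eta>0$ with equality on $[0,5/4]$. For small $b$ the data are ideal, and plant 2 has a unique best reply $u_v$ to each $v\in V$. The plant is idle until a time $\tau$ with $|\tau-1|\le C_0b$, and then runs at full power with*

$$u_v(s)=\frac1{\bar S(s)}+r(s)\int_s^5e^{-\int_s^\theta r}\,v(\theta)\,d\theta+O(b^2). \tag{7}$$

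*The constants are independent of $v$ and $\pi$.*

*Proof* When $v=0$, permanent full power leaves $S(5)<\bar S(5)$. This persists for small $b$, so the data are ideal.

Solve $\dot S_v=i_2+v-1/S_v$ backwards from $S_v(5)=\bar S(5)$. By Gronwall's inequality, $y=S_v-\bar S$ is $O(b)$. Hence $\dot y=v+ry+O(b^2)$, and $1/S_v$ has the expansion (7).

The function $S_0+i_2t+z_1(t)-S_v(t)$ has derivative $1/S_v$ and is $O(b)$ at $t=1$. It therefore has a unique zero $\tau=1+O(b)$, and the control $p^*=\mathbf 1_{(\tau,5]}$ is feasible.

Along the trajectory of $p^*$, put $E(t)=\exp\int_t^5(i_2+v)/S$. This function is strictly decreasing. For any other feasible $p$, the concavity of $w_2(5)$ gives $\int E(p-p^*)\le0$. The function $\pi-\eta E/E(\tau)$ is negative before $\tau$ and positive after it. Consequently,

$$\int\pi(p-p^*)\le\int\Big(\pi-\frac{\eta E}{E(\tau)}\Big)(p-p^*)<0.\qquad\square$$

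We next make three instants equally attractive to plant 1. Put $t_1=2$, $t_2=3$, $t_3=4$, and define

$$\mathcal Lf(t)=Af(t)+\int_{\max(t,1)}^5\frac f{\bar S},\qquad K^f(t,\theta)=\mathbf 1_{t<\theta}\int_t^\theta f(s)r(s)e^{-\int_s^\theta r}\,ds.$$

Write $K^f_{jl}=K^f(t_j,t_l)$ and $\Gamma=\frac12\int_2^3dt/\bar S$.

**Lemma 4** *For every sufficiently small $\eta>0$ there is a continuous price $\pi_0\ge\eta$ such that:*

(i) *$\pi_0=\eta$ on $[0,5/4]$, and $\pi_0>\eta$ on $[3/2,5]$;*

(ii) *$\varphi=\mathcal L\pi_0$ attains its maximum $\Lambda$ exactly at $t_1,t_2,t_3$, and $\Lambda-\varphi(t)=O((t-t_j)^2)$ near each $t_j$;*

(iii) *$K^{\pi_0}_{13}<K^{\pi_0}_{12}$ and $A(\pi_0(t_2)-\pi_0(t_1))\ge\Gamma$.*

*Proof* Choose a continuous $\bar\pi\ge\eta$ satisfying (i), with $\bar\pi=1$ on $[2,3]$ and $\int_3^4\bar\pi\le2\eta$. Then $K^{\bar\pi}_{12}>0$ is independent of $\eta$, whereas $K^{\bar\pi}_{23}=O(\eta)$. For small $\eta$,

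$$K^{\bar\pi}_{13}=e^{-\int_3^4r}K^{\bar\pi}_{12}+K^{\bar\pi}_{23}<K^{\bar\pi}_{12}.$$

Take $\Lambda>\max\mathcal L\bar\pi$. Let $\zeta$ be smooth, with values in $[0,1]$, equal to 1 exactly at the $t_j$, and supported within distance $h<1/4$ of them. Put $f=\zeta(\Lambda-\mathcal L\bar\pi)\ge0$. The Volterra operator $\mathcal L$ is invertible, and $\mathcal L^{-1}f=f/A+O(h)$ uniformly.

Let $\chi$ be a continuous cutoff, zero on $[0,3/2]$ and one on $[7/4,5]$. Set

$$\pi_0=\bar\pi+\chi\mathcal L^{-1}f.$$

On $[7/4,5]$ we have $\Lambda-\varphi=(1-\zeta)(\Lambda-\mathcal L\bar\pi)$. On $[0,7/4]$ we have $\varphi=\mathcal L\bar\pi+O(h)$. This gives (ii) for small $h$.

Moreover, $\pi_0=\bar\pi$ on $[0,3/2]$, $\pi_0\ge\bar\pi-O(h)$, and $\|\pi_0-\bar\pi\|_1=O(h)$. These facts give (i) and the first part of (iii). Finally, $\varphi(t_1)=\varphi(t_2)$ means that $A(\pi_0(t_2)-\pi_0(t_1))=\int_2^3\pi_0/\bar S$, which is at least $\Gamma$ for small $h$. □

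Fix such a price with $C_0\eta\le\Gamma/8$, and write $K=K^{\pi_0}$. Choose $c_1\in(K_{13},K_{12})$ and $c_3=0$. Then choose $c_2\in(0,K_{23})$ so close to $K_{23}$ that

$$\mu K_{13}+(1-\mu)K_{12}<c_1\qquad\text{for } c_2/K_{23}\le\mu\le1. \tag{8}$$

Let $\pi_1=\chi\mathcal L^{-1}f_1$, where $f_1$ is continuous and $f_1(t_j)=-c_j$. Thus $\mathcal L\pi_1(t_j)=-c_j$. Denote by $D_b$ the ideal data with volumes (6) and price $\pi_0+b\pi_1$. Lemma 3 applies to $D_b$ for small $b$.

We identify $v\in V$ with the probability measure $v\,dt/b_1$, and use the distance

$$d(\nu,\nu')=\int_0^5\big|\nu[0,t]-\nu'[0,t]\big|\,dt,$$

which metrizes weak convergence. Let $\Sigma$ be the simplex of probability measures on $\{t_1,t_2,t_3\}$. Two of its edges form the arc

$$\mathcal A=\{\nu_y:-1\le y\le1\},\qquad \nu_y=y^+\delta_{t_1}+y^-\delta_{t_2}+(1-|y|)\delta_{t_3}.$$

Let $\sigma$ be the cyclic permutation $0\mapsto-1\mapsto1\mapsto0$.

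**Proposition 1** *There is $\rho\in(0,1/2)$ with the following property. For every $\varepsilon>0$, every sufficiently small $b$, and all regular data sufficiently close to $D_b$, the following hold for $v,\tilde v\in V$.*

(i) *If $d(v,\Sigma)\le\rho$, then $d(Fv,\mathcal A)<\varepsilon$.*

(ii) *If $d(v,\nu_e)\le\rho$ with $e\in\{-1,0,1\}$, then $d(Fv,\nu_{\sigma(e)})<\varepsilon$.*

(iii) *If $d(v,\nu_1)\le\rho$ and $d(\tilde v,\nu_{-1})\le\rho$, then the rates $(v,R_2v)$ cost at least $b\Gamma/8$ more than $(\tilde v,R_2\tilde v)$.*

*Proof* Define the gains $g_j(\nu)=\int K(t_j,\theta)\,d\nu(\theta)-c_j$. For a measure in $\Sigma$ with masses $m_1,m_2,m_3$, they are

$$g_1=m_2K_{12}+m_3K_{13}-c_1,\qquad g_2=m_3K_{23}-c_2,\qquad g_3=0.$$

By (8), $g_2\ge0$ implies $g_1<0$. Thus $\min(g_1,g_2)<g_3$ on $\Sigma$. At $\delta_{t_3},\delta_{t_2},\delta_{t_1}$, the unique largest gain is respectively $g_2,g_1,g_3$.

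Choose $\rho$ so that these strict inequalities persist within distance $\rho$ of $\Sigma$ and of its vertices, respectively. Require also that $A|\int\pi_0\,d(\nu-\nu_e)|\le\Gamma/4$ whenever $d(\nu,\nu_e)\le\rho$.

We first treat $D_b$. By (3), a best reply $v'$ to $u_v$ maximizes $\int\varphi_vv'$, where

$$\varphi_v(t)=A\pi(t)+\int_t^5\pi u_v.$$

By Lemma 3, $(\varphi_v-\varphi)/b$ is uniformly bounded on $[0,5]$. On $[3/2,5]$,

$$\frac{\varphi_v(t)-\varphi(t)}b=\mathcal L\pi_1(t)+\int K(t,\theta)\frac{v(\theta)}b\,d\theta+O(b). \tag{9}$$

Let $b\to0$ along a sequence for which the measures of $v$ and $v'$ converge to $\nu$ and $\nu'$. Compare $v'$ with a full-power pulse of duration $O(b)$ at $t_j$. Lemma 4(ii) and (9) give

$$\int\varphi_v\frac{v'}b\ge\Lambda+b\max_jg_j(\nu)+o(b).$$

It follows first that $\int\varphi\,d\nu'=\Lambda$, so $\nu'\in\Sigma$. Using $\varphi\le\Lambda$ and (9), we then obtain

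$$\sum_j\nu'(\{t_j\})g_j(\nu)\ge\max_jg_j(\nu).$$

Hence $\nu'$ is supported on the instants of largest gain. If $d(\nu,\Sigma)\le\rho$, these cannot include both $t_1$ and $t_2$, so $\nu'\in\mathcal A$. If $d(\nu,\nu_e)\le\rho$, then $\nu'=\nu_{\sigma(e)}$. By compactness, (i) and (ii) hold for $D_b$ when $b$ is small, with any best reply $v'$ in place of $Fv$.

The cost (3) of $(v,u_v)$ is

$$-\int_1^5\pi+\eta(\tau-1)-A\int\pi v.$$

By Lemma 4(iii) and the choices of $\rho$ and $\eta$, the difference in (iii) is at least $b(\Gamma-\Gamma/2-\Gamma/4)-O(b^2)$. This exceeds $b\Gamma/8$ for small $b$.

Now fix $b$. Suppose that one of the assertions fails along regular data tending to $D_b$. Take weak limits of the rates involved. By Lemma 2(b) and the uniqueness in Lemma 3, these limits contradict the strict inequalities just proved for $D_b$. □

## 5 Chaos of the algorithm

**Theorem 1** *Let $A,\bar p_1,i_1,i_2,S_0$ satisfy (2). The remaining data of the cascade (1) can be chosen, with $B,\gamma,\ell_1,\ell_2>0$ and polynomial demand, so that the standing hypotheses hold. For these data and all sufficiently close data, $\Phi:\Theta\to\Theta$ is well defined and has the following properties.*

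(i) *There is a nonempty open set of starting points, containing smooth schedules, from which no subsequence of the iterates converges uniformly to a fixed point. Along these orbits the cost rises by at least a fixed amount once every three iterations.*

(ii) *There are periodic orbits of every least period $n\ge1$.*

(iii) *There is a compact invariant set on which $\Phi$ is continuous and has topological entropy at least $\log\frac{1+\sqrt5}2$.*

*Proof* Put $\kappa=\rho/8$, and apply Proposition 1 with $\varepsilon=\kappa/2$. It provides an open set of regular data, in which we may take a polynomial price and the prescribed values (2). Define

$$X=\{v\in V_M:d(v,\Sigma)\le\rho\},\qquad U_e=\{v\in X:d(v,\nu_e)\le\rho\}.$$

These sets are compact and convex, with $F(X)\subset X$ and $F(U_e)\subset U_{\sigma(e)}$. For small $b$ and large $M$, each $U_e$ contains the triangular pulse of half-width $\rho$ and area $b_1$ centred at the atom of $\nu_e$.

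(i) The set $O=\{\mathbf q\in\Theta:d(R_1\dot q_2,\nu_0)<\rho\}$ is open by Lemma 2(a). It contains the schedule with rates $(Fv,R_2Fv)$ for any $v\in U_{-1}$. It also contains smooth schedules: approximate the two controls by their Bernstein polynomials and restore the volumes as in Lemma 2.

From any point of $O$, the upstream rates visit the $\rho$-balls about $\nu_0,\nu_{-1},\nu_1$ cyclically. If a subsequence converges uniformly to a schedule in $\Theta$, the upstream rate of that schedule lies in one of the closed balls. These balls are disjoint, and by Proposition 1(ii) none contains a fixed point of $F$. The assertion about the cost is Proposition 1(iii).

(ii) Choose a 2-Lipschitz function $\xi$ with values $1,-1,0$ at $t_1,t_2,t_3$, and put $x(\nu)=\int\xi\,d\nu$. Then $x(\nu_y)=y$, the function $x$ is 2-Lipschitz for $d$, and $d(\nu_y,\nu_{y'})\le2|y-y'|$. Proposition 1 yields

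$$w\in F(X),\ |x(w)-e|\le2\kappa\ \Longrightarrow\ w\in U_e, \tag{10}$$

$$v\in U_e\ \Longrightarrow\ |x(Fv)-\sigma(e)|<\kappa. \tag{11}$$

Indeed, in (10) we have $d(w,\nu_e)\le\varepsilon+2(2\kappa+2\varepsilon)<\rho$.

Let $I_0=[-1+\kappa,-\kappa]$ and $I_1=[\kappa,1-\kappa]$. Each endpoint is at distance $\kappa$ from some $e\in\{-1,0,1\}$. Choose $a:I_0\cup I_1\to X$, affine on each interval, that sends each endpoint into the corresponding $U_e$. Set

$$G(w,y)=(1-\theta)w+\theta a(y),\qquad\theta=\min\{1,|x(w)-y|/\kappa\}.$$

Then $G(w,y)=w$ when $x(w)=y$. If $w\in F(X)$ and $y$ is an endpoint next to $e$, then $G(w,y)\in U_e$, by (10) and convexity.

Let $(s_k)_{k\in\mathbb Z/n}$ be a cyclic binary word in which every 1 is followed by 0. Define a continuous self-map of $\prod_k(X\times I_{s_k})$ by

$$w'_{k+1}=F(G(w_k,y_k)),\qquad y'_k=\operatorname{proj}_{I_{s_k}}\Big(y_k+(-1)^{s_k}\big(x(w'_{k+1})-y_{k+1}\big)\Big).$$

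Schauder's theorem gives a fixed point, at which every $w_k$ lies in $F(X)$. If $y_k$ were an endpoint, (11) would give one of the following:

- $y_k=-1+\kappa$ and $x(w_{k+1})>1-\kappa\ge y_{k+1}$;
- $y_k=\pm\kappa$ and $x(w_{k+1})<-1+\kappa\le y_{k+1}$;
- $y_k=1-\kappa$ and $x(w_{k+1})>-\kappa\ge y_{k+1}$, since here $s_{k+1}=0$.

In each case the increment points strictly into $I_{s_k}$, which contradicts $y'_k=y_k$. Thus every $y_k$ is interior and every increment vanishes. Consequently,

$$x(w_k)=y_k\in I_{s_k},\qquad Fw_k=w_{k+1}.$$

The words $0$ and $10^{n-1}$, for $n\ge2$, give every least period. The schedules with rates $(w_k,R_2w_k)$ form the required orbits of $\Phi$.

(iii) On the compact set of schedules with rates $(v,R_2v)$, $v\in F(X)$, the map $\Phi$ is conjugate to $F$. Distinct words of length $n$ give orbits whose $x$-coordinates differ by at least $2\kappa$ at one of the first $n$ steps. The number of words is the trace of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^n$, which is asymptotic to $((1+\sqrt5)/2)^n$. The definition of entropy by separated orbits gives the bound. □

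The mechanism has a simple reading. Plant 1 expects an early release to raise the downstream head and produce more power there. Plant 2 is already at its limit, so it responds by reducing its discharge. This changes the incentive that led plant 1 to release early.

## 6 Convergence without hydraulic coupling

We return to $m$ plants, with pumping allowed, and make three assumptions.

(H1) Each $H_i$ depends only on $(t,z_i,\dot z_i)$.

(H2) On a compact box containing its admissible arguments, $H_i$ vanishes at $\dot z_i=0$ and is $C^2$ on each closed side of $\dot z_i=0$, with $\partial H_i/\partial\dot z_i>0$. For each $(t,z_i)$ it takes all values between its limits. The demand is Lipschitz. On $[\min P_d-\sum H_{i\max},\,\max P_d-\sum H_{i\min}]$, the cost $\Psi$ is convex and $C^2$, with $\Psi'>0$.

(H3) Each $H_i$ is concave in $\dot z_i$, with $\partial^2H_i/\partial\dot z_i^2<0$ on each closed side.

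**Theorem 2** *Assume (H1)–(H3), and that the maps $\Phi_i$ are well defined on $\Theta$. Then every orbit is relatively compact in $C^1$, and all its cluster points are fixed points of $\Phi$.*

*Proof* We use Pontryagin's condition for one plant, in the form of [1, Proposition 1]. Let $P$ be the thermal power after plant $i$ is updated. There is a function

$$\lambda(t)=\lambda(0)\exp\int_0^t\frac{\partial_{z_i}H_i}{\partial_{\dot z_i}H_i}>0$$

such that, with one-sided derivatives,

$$\Psi'(P)\,\partial^+_{\dot z_i}H_i\le\lambda\le\Psi'(P)\,\partial^-_{\dot z_i}H_i.$$

The first inequality is omitted at the upper power limit, and the second at the lower one.

Regard $m_t=\log\lambda(t)-\log\partial_{\dot z_i}H_i$, evaluated at the new volume $z_i(t)$, as a function of the hydro-power $x$. It increases with slope at least $c>0$ and can jump only at $x=0$. Also, $|m_t(x)-m_s(x)|\le C|t-s|$. The constants do not depend on the iteration.

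Put $y=P_d-\sum_{j\ne i}H_j$. The new power $X_t(y)$ is the point where $m_t(x)-\log\Psi'(y-x)$ changes sign, or the appropriate endpoint. Let $N$ be a Lipschitz constant of $\log\Psi'$. Then $X_t$ is nondecreasing with Lipschitz constant at most $\theta_0=N/(N+c)<1$, and $|X_t(y)-X_s(y)|\le C|t-s|/c$.

Fix $s$ and $t$, and let $\Delta$ be the vector of increments of $(H_1,\dots,H_m,P)$ between them. Its entries sum to $P_d(t)-P_d(s)=O(|t-s|)$. Updating plant $i$ replaces $(\Delta_i,\Delta_{m+1})$ by

$$(\theta,1-\theta)(\Delta_i+\Delta_{m+1})+O(|t-s|),\qquad 0\le\theta\le\theta_0.$$

Up to this error, a full iteration multiplies $\Delta$ by a column-stochastic matrix whose last row has all entries at least $(1-\theta_0)^m$. Subtracting this constant from that row, as in Doeblin's argument for Markov chains, gives

$$\|\Delta^{\rm new}\|_1\le\big(1-(1-\theta_0)^m\big)\|\Delta\|_1+C'|t-s|.$$

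The powers, and hence the rates, are therefore equicontinuous over all iterations and intermediate steps. The Arzelà–Ascoli theorem gives compactness.

The rest is the usual argument for block descent. By (H1), $\Theta$ is a product, so no step increases the cost. Let $\mathbf q_{k_n}\to\mathbf q$ and, after extraction, $\Phi_1(\mathbf q_{k_n})\to\mathbf q'$. Then $J(\mathbf q')=J(\mathbf q)$. Passing to the limit in the minimizing inequality gives $\mathbf q'=\Phi_1(\mathbf q)$. By uniqueness, $\mathbf q'=\mathbf q$. Repeat for $\Phi_2,\dots,\Phi_m$. □

## 7 Example without concavity

Theorem 1 shows that (H1) cannot be omitted. We now show the same for (H3). The auxiliary notation of this section is independent of that used above.

**Theorem 3** *There is a two-plant system with $\Psi(x)=x^2/2$, constant demand and $C^\infty$ generation functions that satisfies the standing hypotheses, (H1) and (H2), and has well-defined maps $\Phi_i:\Theta\to\Theta$. From a certain smooth $\mathbf q_0$, its iterates converge uniformly to a smooth $\mathbf q_\infty\in\Theta$ with*

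$$\Phi(\mathbf q_\infty)\ne\mathbf q_\infty,\qquad J(\mathbf q_\infty)>J(\mathbf q_0).$$

*No subsequence of the rates converges in $L^1$.*

*Proof* We construct a system with a curve of optimal rates, and then perturb it so that the algorithm oscillates ever faster along that curve.

*Step 1: the unperturbed system.* Take $T=6$ and $P_d=2+\log2$. For $y\in[1,2]$, put $U_1(y)=y-1$ and $U_2(y)=4-y-y^2/2$. Define the generation functions by

$$h_1(U_1(y))=\log y,\qquad h_2(U_2(y))=2+\log2-y-\log y.$$

The power limits correspond to $0\le u_1\le1$ and $0\le u_2\le5/2$. We have $h_i'(U_i(y))=1/y$. At rates $u_i=U_i(y_i)$, the thermal power is $P=y_2+\log(y_2/y_1)>0$, and

$$L_{u_i}=-\frac P{y_i},\qquad L_{u_1u_1}=\frac{1+P}{y_1^2}>0,\qquad L_{u_2u_2}=\frac{1-\log(y_2/y_1)}{y_2^2(1+y_2)}>0.$$

Minimizing over $u_1$ shows that

$$L+u_1+u_2\ge3,\qquad\text{with equality exactly when }y_1=y_2. \tag{12}$$

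*Step 2: oscillating schedules.* Let $e(t)$ be smooth, odd about $t=3$, equal to 1 near 0, nonnegative on $[0,1]$, and zero on $[1,5]$. Let $\chi\ne0$ be smooth, even about 3, and supported in $(2,4)$. Choose a smooth $\theta$ supported in $(-1,1)$ with $\sum_n\theta(n+\cdot)^2=1$. For $s>0$, set

$$\omega(t,s)=\chi(t)\sum_{n\in\mathbb Z}\theta(n+\log_2s)\sin\big(2^n(t-3)\big).$$

Both $\omega$ and $\omega^2-\chi^2/2$ are sums of boundedly many oscillations of frequency at least $1/(2s)$. Their coefficients have $s$-derivatives $O(1/s)$. Integration by parts shows that $\omega\rightharpoonup0$ and $\omega^2\rightharpoonup\chi^2/2$ as $s\to0$, and that $\partial_s\int_0^t\omega$ and $\partial_s\int_0^t\omega^2$ are bounded.

For small $a>0$ and $0<s\le a^2$, put

$$\alpha(s)=\frac{(a^2-s^2\|e\|_2^2)^{1/2}}{\|\omega(\cdot,s)\|_2},\qquad y=\frac32+se+\alpha\omega,\qquad Z_i(t,s)=\int_0^tU_i(y).$$

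The function $y-3/2$ has mean zero and $L^2$ norm $a$. Hence $b_i=Z_i(6,s)$ is independent of $s$. Both $\alpha$ and $\alpha'$ are $O(a)$. With $E(t)=\int_0^te$, the functions $w_i=\partial_sZ_i$ therefore satisfy

$$w_1=E+O(a),\qquad w_2=-\tfrac52E+O(a).$$

Choose a compact interval $I\subset(0,6)$ whose interior contains $[1,5]$ and the support of $\dot e$. Since $E>0$ on $I$, we can fix $a$ so that the $|w_i|$ are bounded away from zero on $I$, and $5/4<y<7/4$ everywhere.

As $s\to0$, the schedules $(Z_1,Z_2)$ converge uniformly to a smooth schedule $\mathbf q_\infty$ with rates

$$\Big(\frac12,\ \frac{11}8-\frac14\alpha(0^+)^2\chi^2\Big). \tag{13}$$

*Step 3: the perturbation.* Call a function of $(t,s)$ *flat* if it and all its derivatives are $O(s^N)$ for every $N$. Each derivative of $y$ and $Z_i$ is bounded by some power of $1/s$. Put $s^+=s+e^{-1/s}$ and, for $j=3-i$,

$$Q_i(t,s)=P_d-h_i(\dot Z_i(t,s))-h_j(\dot Z_j(t,s^+)).$$

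Replacing $s^+$ by $s$ here would give $y$. Hence $Q_i-y$ is flat.

Take smooth functions $\zeta_1,\zeta_2$ of integral 1, supported in $(1,2)$ and $(4,5)$ respectively. For small $s$, let $\mu_i(s)$ be the small root of

$$\frac32\mu_i-\frac12\|\zeta_i\|_2^2\,\mu_i^2=\int_0^s\!\int_0^6w_i\,\partial_t(Q_i/y)\,dt\,ds'. \tag{14}$$

It is flat. Put $\Pi_i=Q_i-\zeta_i\mu_i(s)-\zeta_j\mu_j(s^+)$, and define $\beta_i$ for $t\in I$ by

$$\Pi_iw_i\beta_i=\int_0^t\big(\Pi_i\zeta_i\mu_i'-w_i\,\partial_t(\Pi_i/y)\big)\,dt'. \tag{15}$$

On $(1,2)$ and $(4,5)$, we have $Q_i=y=3/2$ and $\dot w_i=0$. Differentiating (14) thus shows that the integrand in (15) has total integral zero. Its support lies in a fixed compact subset of the interior of $I$. Hence $\beta_i$ is flat and vanishes near the ends of $I$.

Let $\kappa_i(u)$ be a smooth cutoff equal to 1 on $U_i([5/4,7/4])$ and zero near the limits of the rate. Let $\vartheta$ be a smooth cutoff equal to 1 on $[0,1]$ and zero on $[2,\infty)$. For small $s_0>0$, define

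$$H_i(t,z,u)=h_i(u)+\kappa_i(u)\vartheta(s/s_0)\Big(\zeta_i(t)\mu_i(s)+\beta_i(t,s)\big(u-\dot Z_i(t,s)\big)\Big)$$

when $t\in I$ and $z=Z_i(t,s)$ with $0<s<2s_0$. Set $H_i=h_i$ elsewhere.

The bounds on $w_i$ make $s$ a smooth function of $(t,z)$ in this region. It is comparable to $|z-q_{\infty,i}(t)|$, and its derivatives are bounded by powers of $1/s$. By flatness, $H_i-h_i$ is smooth, vanishes to infinite order on $z=q_{\infty,i}(t)$, and tends to zero in every $C^N$ norm as $s_0\to0$.

For small $s_0$, the standing hypotheses, (H1) and (H2) hold, and the power limits are equivalent to the original bounds on the rates. By Poincaré's inequality, each one-plant problem remains strongly convex. Its unique minimizer has a continuous rate, by the pointwise first-order condition as in Lemma 1. Thus the $\Phi_i$ are well defined.

*Step 4: the orbit.* Suppose that plant $j$ follows $Z_j(\cdot,s^+)$, with $s^+\le s_0$. Along $Z_i(\cdot,s)$, the thermal power is $\Pi_i$, and on $I$,

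$$\partial_uH_i=1/y+\beta_i,\qquad w_i\,\partial_zH_i=\zeta_i\mu_i'-\beta_i\dot w_i.$$

The Euler equation $\partial_t(\Pi_i\partial_uH_i)=\Pi_i\partial_zH_i$, multiplied by $w_i$, is exactly the derivative of (15). Outside $I$ it holds because the rates are locally constant. By convexity, $Z_i(\cdot,s)$ is the minimizer.

Define $s_n\downarrow0$ by $s_{n+1}^+=s_n$. Then

$$\mathbf q_k=\big(Z_1(\cdot,s_{2k}),\,Z_2(\cdot,s_{2k+1})\big)$$

is an orbit of $\Phi$ that converges uniformly to $\mathbf q_\infty$. Its first rate is bounded, converges weakly to $1/2$, and stays at $L^2$ distance $a$ from $1/2$. It therefore has no subsequence converging in $L^1$.

At the rates (13), $y_1$ is constant and $y_2$ is not. Thus $P/y_1$ is not constant, the Euler equation of plant 1 fails, and $\mathbf q_\infty$ is not a fixed point. Finally, (12) gives $J(\mathbf q_\infty)>18-b_1-b_2$, with a gap independent of $s_0$. Since $J(\mathbf q_0)\to18-b_1-b_2$ as $s_0\to0$, the proof is complete. □

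## 8 Conclusions

The convergence statement of [1] holds for uncoupled, strongly concave plants under the conditions of Theorem 2, and neither of these two restrictions can simply be removed. With coupling, two plants of the usual variable-head type can make the algorithm chaotic on an open set of data. Without concavity, it can converge uniformly to a nonstationary schedule even though every step lowers the cost.

These results concern the exact minimizing maps. They make no claim about the discretized computations or the particular numerical data in [1]. It remains to determine how large the chaotic region is for the losses and fuel costs of actual systems.
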